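# Linear regression without correspondence: random covariates, worst-case responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless linear regression with unknown correspondence when the $n$ covariate vectors in $d$ dimensions are random, but the responses are chosen by an adversary who has seen them. The complexity is governed by the ratio $n/(n-d)$. First, lattice basis reduction confines all solutions to a subspace whose dimension is less than this ratio. Second, if $n-d\ge n^{\epsilon}$, all solutions can be listed in time $2^{O(n/(n-d))}$ times a polynomial. Third, almost every covariate matrix admits a reduction from Subset Sum, which shows that this exponent is optimal under the randomized exponential time hypothesis. Under that hypothesis, $d+\Theta(d/\log d)$ measurements are necessary and sufficient for a polynomial-time algorithm that handles all responses.

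## 1 Introduction

Suppose an unknown vector $\bar w$ in $d$ dimensions is observed through

$$y_i=\bar w^\top x_{\bar\pi(i)},\qquad i\in[n],$$

where $\bar\pi$ is an unknown permutation. Let $X$ be the $n\times d$ matrix with rows $x_i^\top$, and let $\mathcal P_n$ be the set of permutation matrices. The vectors consistent with the data form the set

$$\mathrm{Sol}(X,y):=\{w: Xw=\Pi y\text{ for some }\Pi\in\mathcal P_n\}.$$

For random $X$, two kinds of guarantee are known. Hsu, Shi, and Sun [8] recover a *fixed* $\bar w$ in polynomial time from $d+1$ measurements. Unnikrishnan, Haghighatshoar, and Vetterli [17] show that $2d$ measurements are necessary and sufficient to determine *all* vectors $\bar w$, and they leave computation aside.

We ask about the range in between. **For a typical $X$ with $d<n<2d$, how hard is it to compute $\mathrm{Sol}(X,y)$ for the worst $y$?** An algorithm for this task recovers $\bar w$ whenever the data determine it, however $\bar w$ was chosen. The answer also tells us whether the NP-hardness of the problem is confined to special matrices.

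**Prior works.** Pananjady, Wainwright, and Courtade [14] prove NP-hardness when both $X$ and $y$ are worst-case. Strong NP-hardness is proved in [8], using a particular matrix with $n=4d/3$. The algorithms we know of that accept every $y$ are at least exponential in $d$. One is the approximation scheme of [8], which takes time $n^{O(d)}$. Another is the method of Tsakiris et al. [16], which for generic $X$ solves a polynomial system with up to $d!$ roots.

The polynomial-time algorithm of [8], like the related one of [1], builds a lattice whose short vectors are all multiples of the planted solution. This property relies on $\bar w$ being independent of $X$. An adversary can destroy it, for example by making two responses equal. The uniqueness theorem of [17] is extended to other linear maps in [3, 15]. Statistical thresholds under random noise are studied in [5, 13, 14].

The closest precursor of our lower bound is due to Fickus, Mixon, Nelson, and Wang [4]. They reduce Subset Sum to real phase retrieval with any $d+1$ measurement vectors in general position. Our algorithms follow an outline from list decoding, which confines the solutions to a small subspace [6] and then prunes it one coordinate at a time [11]. The expansion property that we prove plays a role similar to that of subspace designs [7].

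**Contributions.** Write $k:=n-d\ge1$. Our results hold with high probability when $X$ is a Gaussian matrix rounded to $\mathrm{poly}(n)$ bits. They also hold for any matrix after an arbitrarily small random perturbation. In both cases they hold for all $y$ simultaneously.

1. We compute in polynomial time a subspace of dimension at most $(n-1)/k$ that contains every solution (Theorem 1). This gives a deterministic polynomial-time algorithm whenever $n\ge(1+\epsilon)d$.

2. For $k\ge n^\epsilon$, we list all solutions in time $2^{O(n/(\epsilon k))}$ times a polynomial (Theorem 2). This is polynomial as soon as $k=\Omega(d/\log d)$.

3. For almost every $X$, we encode Subset Sum on up to $n/(2k)$ numbers in $y$ alone (Theorem 3). So the problem is NP-hard for $k\le n^{1-\epsilon}$. For $k=o(n/\log n)$, it has no $2^{o(n/k)}$-time algorithm unless the randomized exponential time hypothesis fails. Both statements persist when the solution is promised to be unique.

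Thus the exponent is determined up to a constant factor for $k\ge n^\epsilon$. For smaller $k$, our upper and lower exponents differ by at most a factor of order $\log n$. The polynomials involved are large, and the algorithms tolerate only exponentially small errors (Appendix C), so the results concern complexity rather than practice.

## 2 Dimension reduction by basis reduction

All linear algebra is over $\mathbb Q$, and $L$ denotes the bit length of $(X,y)$. We assume $y\neq0$.

Let $X_1$ consist of the first $d$ rows of $X$, and $X_2$ of the remaining rows. For a $k\times d$ matrix $A$, put $K(A):=[A\mid -I_k]$. When $X_1$ is invertible, set $\bar A:=X_2X_1^{-1}$ and $\bar K:=K(\bar A)$. The range of $X$ is then $\ker\bar K$, so we seek the vectors $\Pi y$ with $\bar K\Pi y=0$.

Call a matrix $Z\in\mathbb Z^{n\times n}$ *short* if $\|Z\|_F\le R:=2^{n^2}$. For a list $\mathcal Z$ of matrices and a $k\times n$ matrix $K$, let $T_{\mathcal Z}(K)$ be the matrix with $n$ columns obtained by stacking the blocks $KZ$ for $Z\in\mathcal Z$. We call $X$ *regular* if $X_1$ is invertible and

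$$\operatorname{rank}T_{\mathcal Z}(K)\le\operatorname{rank}T_{\mathcal Z}(\bar K)\tag{1}$$

for every finite list $\mathcal Z$ of short matrices and every $K\in\mathbb Q^{k\times n}$. Regularity is the only property of $X$ used by either the algorithms or the reduction.

**Lemma 1.** *Suppose the entries of $X$ are independent, and none takes any one value with probability more than $2^{-b}$, where $b\ge3n^5+\log_2(1/\delta)$. Then $X$ is regular with probability at least $1-\delta$.*

The proof is in Appendix A. The lemma covers standard Gaussian entries rounded to $b$ binary places. It also covers arbitrary entries perturbed by independent uniform draws from any set of $2^b$ rationals.

### 2.1 Algorithm

**Algorithm 1** (input: $X,y$)

1. Compute an LLL-reduced basis [12] of the lattice $\Lambda:=\{Z\in\mathbb Z^{n\times n}:\bar KZy=0\}$.
2. Let $\mathcal Z$ be the list of short members of this basis, and let $\mathcal M$ be their linear span.
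3. Let $W:=\{Zy:Z\in\mathcal M\}$ and $s:=\dim W$. Find $s$ coordinates that determine the vectors of $W$.
4. For each assignment of values from $\{y_1,\dots,y_n\}$ to these coordinates, form the corresponding $v\in W$. If $v$ is a rearrangement of $y$, output the $w$ with $Xw=v$.

Relaxing permutation matrices to integer matrices is the idea of [8]. Here $\Lambda$ may have many short vectors unrelated to any solution, and we keep them.

### 2.2 Analysis

**Theorem 1.** *Let $X$ be regular. For every $y$, the subspace $W$ contains $Xw$ for all $w\in\mathrm{Sol}(X,y)$, and $\dim W\le (n-1)/k$. Algorithm 1 outputs $\mathrm{Sol}(X,y)$ in time $n^{\lfloor(n-1)/k\rfloor}\mathrm{poly}(L)$.*

The first lemma shows that no solution is lost.

**Lemma 2.** *Every permutation matrix in $\Lambda$ belongs to $\mathcal M$.*

*Proof.* Let $B_1,B_2,\dots$ be the reduced basis, with Gram–Schmidt vectors $B_i^*$. If $B_j$ is the last basis vector in the expansion of $\Pi$, then $\|B_j^*\|_F\le\|\Pi\|_F=\sqrt n$. A reduced basis satisfies $\|B_i\|_F^2\le2^{j-1}\|B_j^*\|_F^2$ for $i\le j$ [12, (1.7)]. Since $j\le n^2$, all of $B_1,\dots,B_j$ are short. ∎

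From now on, treat the entries of $A$ as indeterminates and write $T(A):=T_{\mathcal Z}(K(A))$. Let $\rho$ be its rank over the field $\mathbb Q(A)$. This is also the largest rank of $T$ at a rational point. By regularity and the definition of $\Lambda$,

$$\operatorname{rank}T(\bar A)=\rho,\qquad T(\bar A)y=0.\tag{2}$$

The next lemma says that the short relations chosen by the adversary can be maintained as the covariates move.

**Lemma 3.** *If $\operatorname{rank}T(A_0)=\rho$ and $T(A_0)u_0=0$, there is a polynomial vector $u(A)$ with $T(A)u(A)\equiv0$ and $u(A_0)=u_0$.*

*Proof.* Choose a $\rho\times\rho$ submatrix whose determinant $f(A)$ is nonzero at $A_0$. Fix the coordinates outside its columns at their values in $u_0$. Solve the $\rho$ chosen equations by Cramer's rule, and multiply the resulting vector by $f(A)/f(A_0)$. The remaining equations are $\mathbb Q(A)$-linear combinations of the chosen ones, so they hold as well. ∎

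*Proof of Theorem 1.* Lemma 2 gives the containment, and hence correctness.

Choose $Z_1,\dots,Z_s\in\mathcal M$ such that the vectors $Z_iy$ are independent. They lie in $\ker\bar K$, so $Z_iy=(c_i,\bar Ac_i)$ with independent $c_1,\dots,c_s\in\mathbb Q^d$. By (2) and Lemma 3, there is a polynomial vector $u(A)$ with $u(\bar A)=y$ and $K(A)Z_iu(A)\equiv0$ for all $i$.

Differentiate at $\bar A$ in a direction $\Delta\in\mathbb Q^{k\times d}$, and write $\dot u$ for the derivative of $u$. This gives

$$\bar KZ_i\dot u=-\Delta c_i,\qquad i\in[s].$$

As $\Delta$ varies, the right-hand sides range over all $s$-tuples of vectors in $\mathbb Q^k$. Therefore the linear map $v\mapsto(\bar KZ_iv)_{i\in[s]}$ from $\mathbb Q^n$ to $\mathbb Q^{ks}$ is onto. Its kernel contains $y\ne0$, so $ks\le n-1$. ∎

**Running time.** A basis of $\Lambda$ can be found [10] and reduced [12] in time $\mathrm{poly}(L)$. Step 4 examines at most $n^s$ assignments.

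## 3 A single-exponential algorithm

At $k=n/\log n$, Algorithm 1 takes quasi-polynomial time, because each dimension of $W$ costs $n$ guesses. We now reduce the total cost to $2^{O(n/k)}$.

The idea is to enlarge $y$ to a matrix $Q$ whose columns span all the deformations of Lemma 3. Each response $y_i$ becomes a row vector $q_i$. We show that the possible rows of a solution spread over many independent directions. There are only $n$ vectors $q_i$, so some row has few candidates that point in a new direction.

### 3.1 Algorithm

**Algorithm 2** (input: $X,y$)

1. Compute $\mathcal Z$ and $\mathcal M$ as in Algorithm 1.
2. Draw $k\times d$ matrices $A_1,\dots,A_n$ with independent entries uniform on $[n^22^n]$. Let the columns of $Q\in\mathbb Q^{n\times r}$ be a basis of $\operatorname{span}(y)+\sum_i\ker T(A_i)$. Let $q_1,\dots,q_n$ be the rows of $Q$, and write $y=Q\xi$.
3. Run Search on $\mathcal MQ:=\{ZQ:Z\in\mathcal M\}$.
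4. For each reported matrix $F$ such that $F\xi$ is a rearrangement of $y$, output the $w$ with $Xw=F\xi$.

Search takes an affine subspace $\mathcal F\subseteq\mathbb Q^{n\times r}$. Write $F_j$ for row $j$ of $F$, and let $\mathcal F_j:=\{F_j:F\in\mathcal F\}$. The first applicable case below is executed.

**Search**$(\mathcal F)$

- **(a)** If $\mathcal F$ has at most one element, report that element, if any.

- **(b)** Suppose that for some $j$, the affine hull $H$ of $\{q_1,\dots,q_n\}\cap\mathcal F_j$ is a proper, possibly empty, subset of $\mathcal F_j$. Recurse on $\{F\in\mathcal F:F_j\in H\}$.

- **(c)** Otherwise, set $E_0:=\{0\}$ and scan $j=1,\dots,n$. Call $j$ *active* if the direction space of $\mathcal F_j$ is not contained in $E_{j-1}$. For inactive $j$, put $E_j:=E_{j-1}$. For active $j$, put
  $$E_j:=E_{j-1}+\operatorname{span}\mathcal F_j,\qquad I_j:=\{i:q_i\in\mathcal F_j\setminus E_{j-1}\}.$$
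  Choose an active $j$ that minimizes $|I_j|/\dim\mathcal F_j$. Recurse on $\{F\in\mathcal F:F_j\in E_{j-1}\}$, and on $\{F\in\mathcal F:F_j=q_i\}$ for each $i\in I_j$.

### 3.2 Analysis

**Theorem 2.** *Let $X$ be regular, and let $t$ be a positive integer with $(k/(8t))^t>n^2$. For every $y$, Algorithm 2 always outputs $\mathrm{Sol}(X,y)$. With probability at least $1-2^{-n}$ over its own random choices, it takes time $2^{6tn/k}\,\mathrm{poly}(L)$.*

**Remark 1.** If $k\ge n^\epsilon$ and $n$ is large, one can take $t=\lceil3/\epsilon\rceil$. For $k=\Omega(n/\log n)$, one can take $t=3$, and the running time is polynomial.

**Remark 2.** No algorithm can list all solutions in time $2^{O(n/k)}\mathrm{poly}(L)$ for every $k$. Let $k=1$, let $n$ be even, and write $\bar K=(a_1,\dots,a_n)$. Take $y_i=a_i$ for $i\le n/2$ and $y_i=-a_i$ otherwise. These entries are distinct by regularity. Each of the $(n/2)!$ involutions that exchange the two halves gives a solution, since the terms of $\bar K\Pi y$ cancel in pairs.

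We first identify the space computed in Step 2. Let $N(A)$ be a polynomial matrix whose columns form a basis of $\ker T(A)$ over $\mathbb Q(A)$. It is used only in the analysis. Let $U\subseteq\mathbb Q^n$ be the span of the columns of all its evaluations. A constant row vector $z$ annihilates $U$ exactly when $zN\equiv0$.

**Lemma 4.** *With probability at least $1-2^{-n}$, the columns of $Q$ form a basis of $U$.*

*Proof.* If $\operatorname{rank}T(A_0)=\rho$, then $\ker T(A_0)\subseteq U$. Indeed, the vector $u(A)$ of Lemma 3 is a $\mathbb Q(A)$-combination of the columns of $N$, so $zN\equiv0$ implies $zu_0=0$. In particular, $y\in U$.

Suppose the first $i-1$ kernels span a subspace $U'\subseteq U$. If $U'\ne U$, choose a row vector $z$ that annihilates $U'$ but not $U$. Appending $z$ to $T(A)$ raises its rank over $\mathbb Q(A)$ to $\rho+1$. If the appended matrix has this rank at $A_i$, then $T(A_i)$ has rank $\rho$ and $z$ does not annihilate its kernel. The span then grows and remains inside $U$. If $U'=U$, we need only that $T(A_i)$ has rank $\rho$.

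In either case, it suffices that one nonzero polynomial of degree at most $n$ does not vanish at $A_i$. By the Schwartz–Zippel lemma, the total failure probability over the $n$ steps is at most $n\cdot n/(n^22^n)=2^{-n}$. ∎

The main step is the following inequality about polynomial matrices, which is proved in Appendix B.

**Lemma 5.** *Let $C$ be an $m$-dimensional $\mathbb Q$-vector space of $d\times p$ matrices with entries in $\mathbb Q[A]$. Let $E$ be the $\mathbb Q$-span of all rows of $c$ and of $Ac$, for $c\in C$. If $t$ is a positive integer with $m<(k/(8t))^t$, then $\dim E\ge mk/(2t)$.*

For a space $\mathcal D$ of matrices, let $\operatorname{row}(\mathcal D)$ be the span of all rows of all its members.

**Lemma 6.** *On the event of Lemma 4, every linear subspace $\mathcal D\subseteq\mathcal MQ$ satisfies*

$$\dim\operatorname{row}(\mathcal D)\ge\frac{k}{2t}\dim\mathcal D.\tag{3}$$

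*Proof.* Write $N=QN'$ with $N'$ polynomial. By the definition of $U$, the map $z\mapsto zN'$ is injective on constant row vectors.

For $F=ZQ\in\mathcal D$, we have $K(A)FN'=K(A)ZN\equiv0$. Hence $FN'$ consists of a block $c_F$ with $d$ rows, stacked above $Ac_F$. The linear map $F\mapsto c_F$ is injective, so its image $C$ has dimension $\dim\mathcal D\le n^2$. Multiplication by $N'$ maps $\operatorname{row}(\mathcal D)$ isomorphically onto the space $E$ of Lemma 5, and that lemma gives (3). ∎

*Proof of Theorem 2.* Every recursive call is on a proper affine subspace or on the empty set. For the first call in case (c), this holds because $j$ is active. So Search terminates.

In cases (b) and (c), a member of $\mathcal F$ whose rows all belong to $\{q_1,\dots,q_n\}$ survives into at least one recursive call. If $\bar K\Pi y=0$, then $\Pi Q\in\mathcal MQ$ by Lemma 2. Therefore $\Pi Q$ is reported, and $\Pi Q\xi=\Pi y$. This proves correctness for all random choices.

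Now assume (3). Put $h:=\lceil4tn/k\rceil$ and $\Phi(m):=\binom{h+m}{m}$. Since $r\le n$, inequality (3) gives

$$\dim\mathcal MQ\le2tn/k\le h/2.$$

In this range, $\Phi(m)/\Phi(m-1)=1+h/m\ge3$. We claim that a call on a space of dimension $m$ produces at most $\Phi(m)$ leaves. We use induction on $m$. Cases (a) and (b) are immediate.

In case (c), let $\mathcal D$ be the direction space of $\mathcal F$, and let $m_j:=\dim\mathcal F_j$. The space $E_n$ contains $\operatorname{row}(\mathcal D)$. An active step raises the dimension of $E_j$ by at most $m_j+1\le2m_j$. Also, the sets $I_j$ are disjoint, since $i\in I_j$ implies $q_i\in E_j\setminus E_{j-1}$. Thus

$$\sum_{j\text{ active}}m_j\ge\frac{km}{4t},\qquad\sum_{j\text{ active}}|I_j|\le n.$$

The chosen $j$ therefore has $|I_j|\le hm_j/m$. Fixing row $j$ lowers the dimension by $m_j$, and

$$m_j\Phi(m-m_j)\le3^{m_j-1}\Phi(m-m_j)\le\Phi(m-1).$$

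So the number of leaves is at most

$$\Phi(m-1)+\frac{hm_j}{m}\Phi(m-m_j)\le\Bigl(1+\frac hm\Bigr)\Phi(m-1)=\Phi(m).$$

At the root, this is at most $2^{h+m}\le2^{6tn/k+1}$. ∎

**Running time.** The recursion has depth at most $n^2+1$, so it remains to bound the work per call. When case (c) is reached, each $\mathcal F_j$ is the affine hull of some of the $q_i$. Hence each $E_j$ is spanned by some of the $q_i$.

Every space in the recursion is therefore $\mathcal MQ$ cut by at most $n^2+1$ conditions, each placing one row in the span or affine hull of a subset of the $q_i$. We store these subsets and compute from them afresh at each call. Bit lengths then do not compound, and each call takes time $\mathrm{poly}(L)$.

## 4 Lower bounds for almost every covariate matrix

Every matrix to which our algorithms apply also supports hard instances.

**Theorem 3.** *Let $X$ be regular, and let $2\le m\le n/(2k)$. Given $X$, positive integers $c_1,\dots,c_m\le2^n$, and an integer $0\le\theta\le\sum_ic_i$, one can compute in polynomial time a vector $y$ such that*

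$$|\mathrm{Sol}(X,y)|=\Bigl|\Bigl\{S\subseteq[m]:\sum_{i\in S}c_i=\theta\Bigr\}\Bigr|.$$

To state the consequences, let $k=k(n)$ be nondecreasing and computable in time $\mathrm{poly}(n)$. Draw $X$ from a distribution that is regular with probability at least $0.9$ and can be sampled in time $\mathrm{poly}(n)$ to within total variation distance $0.1$. Rounded Gaussian matrices qualify.

Say that an algorithm *handles all responses* if the following holds with probability at least $1/2$ over $X$: for every $y$ that has a solution, the algorithm finds one with probability at least $1/2$. The randomized exponential time hypothesis (rETH) asserts that, for some $\lambda>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\lambda\nu})$.

**Corollary 1.**

1. *If $k\le n^{1-\epsilon}$, no polynomial-time algorithm handles all responses, unless $\mathrm{NP}=\mathrm{RP}$.*
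2. *If $k=o(n/\log n)$, no algorithm with running time $2^{o(n/k)}\mathrm{poly}(L)$ handles all responses, unless rETH fails.*

The reduction assigns $k$ pairs of responses to each number $c_i$. Swapping all $k$ pairs changes the sign of $c_i$. Regularity excludes every other permutation.

*Proof of Theorem 3.* Put $\tau:=2\theta-\sum_ic_i$. Subsets with sum $\theta$ correspond to sign vectors $\sigma\in\{\pm1\}^m$ with $\sum_i\sigma_ic_i=\tau$.

*A space of response vectors.* Partition $[n]$ into $mk$ pairs and $n-2mk$ singletons. This gives $n-mk>k$ classes. Let the columns of $P$ be their indicator vectors. Divide the pairs into $m$ groups of $k$. Let $D_i$ be the $n\times k$ matrix with a column $e_j-e_{j'}$ for each pair $\{j,j'\}$ in group $i$. The square matrix $V:=[P\mid D_1\mid\dots\mid D_m]$ is invertible.

For a $k\times n$ matrix $K$, let $Y(K)$ be the space of vectors $x=(g,z_1,\dots,z_m)\in\mathbb Q^n$ satisfying

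$$K(c_1Pg+\tau D_1z_1)=0,\qquad K(c_1D_iz_i-c_iD_1z_1)=0\quad(2\le i\le m).\tag{4}$$

Equivalently, for some $u\in\mathbb Q^k$,

$$KPg=-\tau u,\qquad KD_iz_i=c_iu\quad(i\in[m]).\tag{5}$$

Call $K$ *nondegenerate* if $KP$ and all the $KD_i$ have rank $k$. For such $K$, every $u$ occurs in (5), and the system (4) has rank $mk$. The matrix $\bar K$ is nondegenerate, by (1) applied separately to $P$ and to each $D_i$, padded with zero columns.

The system (4) has the form $T_{\mathcal Z'}(K)x=0$, where the matrices in $\mathcal Z'$ have integer entries of magnitude at most $n2^n$. They are short, since $n\ge4$.

*Choice of $y$.* Compute a basis $x^1,x^2,\dots$ of $Y(\bar K)$ consisting of integer vectors. Let $\tilde K$ be $\bar K$ scaled to have integer entries. Take an integer

$$B>n\cdot\max_{a,j}|\tilde K_{aj}|\cdot\max_\ell\|Vx^\ell\|_\infty,$$

and set $y:=\sum_\ell B^\ell\,Vx^\ell$. A sum $\sum_\ell B^\ell\alpha_\ell$ with integers $|\alpha_\ell|<B$ vanishes only if every $\alpha_\ell$ does. Hence, for every permutation matrix $\Pi$,

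$$\bar K\Pi y=0\iff\bar K\Pi Vx=0\ \text{ for all }x\in Y(\bar K).\tag{6}$$

For the same reason, the two entries of $y$ in each pair are different, since no coordinate of any $z_i$ vanishes identically on $Y(\bar K)$.

*Intended solutions.* Let $\Pi_\sigma$ swap every pair in the groups with $\sigma_i=-1$. By (5),

$$\bar K\Pi_\sigma Vx=\Bigl(\sum_i\sigma_ic_i-\tau\Bigr)u.$$

So $\Pi_\sigma y$ lies in the range of $X$ exactly when $\sum_i\sigma_ic_i=\tau$. The vectors $\Pi_\sigma y$ are distinct.

*No other solutions.* Suppose $\bar K\Pi y=0$. By (6), appending the equations $K\Pi Vx=0$ to (4) leaves the rank equal to $mk$ at $K=\bar K$. The matrix $\Pi V$ is short, so by (1) the enlarged system has rank at most $mk$ for every $K$. Consequently,

$$K\Pi Vx=0\quad\text{for every nondegenerate }K\text{ and every }x\in Y(K).\tag{7}$$

Let $f$ be a column of $P$. In (7), take all $z_i=0$ and let $g$ be the coordinate vector with $Pg=f$. This shows that $Kf=0$ implies $K\Pi f=0$ for nondegenerate $K$.

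There are nondegenerate matrices $K$ with $Kf=0$, because $KV$ can be prescribed freely and $P$ has more than $k$ columns. They are therefore Zariski dense in the linear space $\{K:Kf=0\}$, and the implication holds for all $K$. Thus $\Pi f$ is a multiple of $f$, which forces $\Pi f=f$.

It follows that $\Pi$ only swaps within pairs. So $\Pi P=P$ and $\Pi D_i=D_iS_i$, where each $S_i$ is a diagonal sign matrix. Writing $G_i:=KD_i$, equations (5) and (7) give

$$\sum_ic_i\,G_iS_iG_i^{-1}=\tau I_k.$$

Here $G_1,\dots,G_m$ range independently over all invertible matrices. Varying $G_i$ alone shows that $S_i$ equals all of its conjugates, so $S_i=\sigma_iI_k$ for a sign $\sigma_i$. Hence $\Pi=\Pi_\sigma$. ∎

*Proof of Corollary 1.* Given a Subset Sum instance, sample $X$, construct $y$, and run the supposed algorithm. Reject if any step fails. From its output $w$, read off $\sigma$ by comparing $Xw$ with $y$, and accept only if $\sum_i\sigma_ic_i=\tau$. This never accepts a no-instance, and it accepts a yes-instance with constant probability.

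Let $\mu$ bound both the number of integers and their bit length. For part 1, take $n=\lceil(2\mu)^{1/\epsilon}\rceil$.

For part 2, take the least $n$ with $n/k(n)\ge2\mu$. Monotonicity of $k$ gives $n/k(n)\le2\mu+1$, and the assumption on $k$ then gives $\log n=o(\mu)$. The instance is thus decided in time $2^{o(\mu)}$. By the sparsification lemma [9], rETH excludes subexponential algorithms for 3-SAT even with $O(\nu)$ clauses. The standard reduction maps such formulas to Subset Sum instances with $\mu=O(\nu)$, so rETH would fail. ∎

**Remark 3.** The hardness does not come from having many solutions. Theorem 3 preserves the number of solutions, as does the standard reduction from 3-SAT with slack digits 1 and 2. Under the promise of at most one satisfying assignment, 3-SAT remains NP-hard under randomized reductions [18] and exponentially hard under rETH [2]. So Corollary 1 also applies to algorithms that need only succeed when $|\mathrm{Sol}(X,y)|=1$.

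## A Regularity of random matrices

*Proof of Lemma 1.* If a list violates (1), then so does a sublist of at most $n$ matrices: keep those that contribute to a maximal independent set of rows of $T_{\mathcal Z}(K)$. After padding with zero matrices, there are at most $(2R+1)^{n^3}\le2^{2n^5}$ lists to consider.

Fix one, and let $\rho$ be the maximum of $\operatorname{rank}T_{\mathcal Z}(K)$ over $K$. The maximum is attained on a nonempty Zariski open set, and hence at some $K$ whose last $k$ columns are independent. Multiplying $K$ on the left by an invertible matrix preserves this rank, so the maximum is attained at a matrix of the form $K(A)$. Some $\rho\times\rho$ minor of $T_{\mathcal Z}(K(A))$ is therefore a nonzero polynomial in $A$ of degree at most $n$. Conditional on an invertible $X_1$, substituting $A=X_2X_1^{-1}$ gives a nonzero polynomial in $X_2$ of the same degree.

By the Schwartz–Zippel argument, a nonzero polynomial of degree $D$ in independent variables with point masses at most $2^{-b}$ vanishes with probability at most $D2^{-b}$. Apply this to $\det X_1$ and to one minor for each list. The total failure probability is at most $(d+n2^{2n^5})2^{-b}\le\delta$. ∎

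## B Proof of the expansion inequality

We pass to lowest-order terms at a generic point, which reduces Lemma 5 to a shadow estimate of Kruskal–Katona type. The first step is the classical argument for generalized Wronskians.

*Proof of Lemma 5.* We may assume $m\ge1$, so that $k>8t$. The *type* of a multi-index $\alpha\in\mathbb N^{k\times d}$ is its vector of row sums in $\mathbb N^k$. Order types first by total degree and then lexicographically. This order is invariant under translation.

**Step 1: leading types have small support.** Fix a basis $c^1,\dots,c^m$ of $C$. For each multi-index $\alpha$ and each matrix position $\ell$, form the vector

$$(\partial^\alpha c^1_\ell,\dots,\partial^\alpha c^m_\ell)\in\mathbb Q(A)^m.\tag{8}$$

Let $V_{\le\gamma}$ and $V_{<\gamma}$ be the $\mathbb Q(A)$-spans of the vectors (8) of type at most $\gamma$ and of type less than $\gamma$, respectively. Put

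$$m_\gamma:=\dim V_{\le\gamma}-\dim V_{<\gamma},\qquad\Gamma_1:=\{\gamma:m_\gamma\ge1\}.$$

Clearly $|\Gamma_1|\le m$.

If $m_\gamma=0$, each vector of type $\gamma$ is a $\mathbb Q(A)$-combination of vectors of smaller type. Differentiate these relations with respect to the variables in row $a$ of $A$. This expresses every vector of type $\gamma+e_a$ through vectors of smaller type, so $m_{\gamma+e_a}=0$.

Thus $\Gamma_1$ is closed under decreasing coordinates. A member with $j$ nonzero coordinates forces $|\Gamma_1|\ge2^j$. Hence every member has at most

$$\log_2m<t\log_2\frac{k}{8t}\le\frac k8\tag{9}$$

nonzero coordinates.

**Step 2: leading terms of $E$.** Only finitely many vectors (8) are nonzero. So there is a rational point $A_0$ at which evaluating them preserves the dimensions of all the spans above. Write $A=A_0+\Delta$ and expand in $\Delta$.

Consider the members of $C$ with no term of type less than $\gamma$. By Taylor's formula and the choice of $A_0$, they form a space of dimension $m-\dim V_{<\gamma}$, and their parts of type $\gamma$ form a space of dimension $m_\gamma$. In particular, $\sum_\gamma m_\gamma=m$. Likewise, let $r_\gamma$ be the dimension of the space of type-$\gamma$ parts of those members of $E$ that have no term of smaller type. Then $\sum_\gamma r_\gamma=\dim E$.

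Let $\Delta_a$ be row $a$ of $\Delta$. For $c\in C$, the row vector $\Delta_ac$ lies in $E$, because $\Delta c=Ac-A_0c$. Suppose $c$ has no term of type less than $\gamma$, and let $c_\gamma$ be its part of type $\gamma$. Then $\Delta_ac$ has no term of type less than $\gamma+e_a$, and its part of that type is $\Delta_ac_\gamma$.

If $\gamma_a=0$, then $c_\gamma$ does not involve the variables in $\Delta_a$, so the map $c_\gamma\mapsto\Delta_ac_\gamma$ is injective. Therefore

$$r_{\gamma+e_a}\ge m_\gamma\qquad\text{whenever }\gamma_a=0.\tag{10}$$

**Step 3: a shadow estimate.** For nonempty $\Gamma\subseteq\Gamma_1$, let $\Gamma^+:=\{\gamma+e_a:\gamma\in\Gamma,\ \gamma_a=0\}$. We claim that

$$|\Gamma^+|\ge\frac{k}{2t}|\Gamma|.\tag{11}$$

Form a bipartite graph with $\Gamma$ on the left and $\Gamma^+$ on the right. Whenever $\gamma_a=0$, join $\gamma$ to $\gamma+e_a$ by an edge labeled $a$. The edges at any vertex have distinct labels. By (9), there are at least $(7k/8)|\Gamma|$ edges.

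Suppose (11) fails. Repeatedly delete left vertices of degree less than $3k/8$ and right vertices of degree at most $t$. This removes at most

$$(3k/8)|\Gamma|+t|\Gamma^+|<(7k/8)|\Gamma|$$

edges, so a nonempty graph remains.

Fix a left vertex of the remaining graph, and walk for $t$ rounds. In each round, first move right along a label not yet used in either direction. There are at least $3k/8-2t\ge k/8$ choices. Then move left along a label not used in any rightward move so far. This is possible because right degrees exceed $t$.

The $t$ rightward labels are distinct, and none of them is ever used leftward. So they are exactly the coordinates in which the endpoint exceeds the starting point. There are at least $(k/8)^t$ possible sequences of rightward labels. The number of distinct endpoints is therefore at least

$$\frac{(k/8)^t}{t!}\ge\Bigl(\frac{k}{8t}\Bigr)^t>m\ge|\Gamma|.$$

This contradiction proves (11).

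**Step 4: summation.** Let $\Gamma_j:=\{\gamma:m_\gamma\ge j\}$. By (10), $r_\gamma\ge j$ for every $\gamma\in\Gamma_j^+$. Hence

$$\dim E=\sum_{j\ge1}|\{\gamma:r_\gamma\ge j\}|\ge\sum_{j\ge1}|\Gamma_j^+|\ge\frac k{2t}\sum_{j\ge1}|\Gamma_j|=\frac{mk}{2t}.\qquad∎$$

## C Small measurement errors

Small errors can be removed before either algorithm is run. In particular, the results extend to real target vectors with rounded responses. Let $L_X$ be the bit length of $X$.

**Proposition 1.** *Let $X$ be regular. Given $X$, $y$, and a rational $\eta>0$, one can compute in polynomial time a vector $y'$ with the following property. Every $w\in\mathbb R^d$ with $\min_\Pi\|Xw-\Pi y\|_2\le\eta$ is within distance $2^{\mathrm{poly}(L_X)}\eta$ of a member of $\mathrm{Sol}(X,y')$.*

*Proof.* Let $\beta:=\lceil\|\bar K\|_F\rceil$, and compute a reduced basis of the lattice

$$\bigl\{\bigl(Z,\ \bar KZy/(\beta\eta)\bigr):Z\in\mathbb Z^{n\times n}\bigr\}.$$

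Let $\mathcal Z$ list the first components of the basis vectors of length at most $R$. Put $T:=T_{\mathcal Z}(\bar K)$, and let $y'$ be the orthogonal projection of $y$ onto $\ker T$.

The list has at most $n^2$ members, so $\|Ty\|_2\le nR\beta\eta$. The rational matrix $T$ has bit length $\mathrm{poly}(L_X)$, so its nonzero singular values are at least $2^{-\mathrm{poly}(L_X)}$. Thus $\|y-y'\|_2\le2^{\mathrm{poly}(L_X)}\eta$.

If $\|Xw-\Pi y\|_2\le\eta$, then $\Pi$ gives a lattice vector of length at most $\sqrt{n+1}$. As in Lemma 2, $\Pi$ lies in the span of $\mathcal Z$. Hence $\bar K\Pi y'=0$, and $\Pi y'=Xw'$ for some $w'\in\mathrm{Sol}(X,y')$. Finally, $\|X(w-w')\|_2\le\eta+\|y-y'\|_2$, and the least singular value of $X$ is at least $2^{-\mathrm{poly}(L_X)}$. ∎
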